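# THE CHOW PARAMETERS PROBLEM IN LINEAR TIME WITH OPTIMAL NOISE TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chow Parameters problem asks for the weights of a threshold function f on n bits, given estimates of its Fourier coefficients of degree at most 1. O'Donnell and Servedio gave the first approximation scheme for it. The best known scheme, due to De, Diakonikolas, Feldman and Servedio, reaches error ε in randomized time $\tilde O(n^2)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$. It requires the Euclidean error of the estimates to be at most $\epsilon^{O(\log^2(1/\epsilon))}$. We show that the dependence on the Euclidean error becomes linear as soon as no single estimate is badly wrong, and we find the exact constant:

> Suppose that each estimate has error at most $\epsilon^{O(\log\log(1/\epsilon))}$ and that the Euclidean error is at most η. Then a deterministic algorithm making $O(n)+\mathrm{poly}(1/\epsilon)$ arithmetic operations finds a threshold function within distance $\sqrt{\pi/8}\,\eta+\epsilon$ of f. No algorithm achieves a smaller constant than $\sqrt{\pi/8}$.

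As a consequence, for n large in terms of ε, learning threshold functions in the uniform-distribution 1-RFA model has sample complexity $\Theta(n^2/\epsilon^2)$, and an efficient proper learner attains this bound.

**Key words.** Chow Parameters, threshold functions, noise tolerance, learning theory

## 1. Introduction.

We study how well, and how quickly, a weighted majority vote can be recovered from noisy measurements of the power of its voters.

**Definition 1.1.** A *threshold function* is a function $f:\{-1,1\}^n\to\{-1,1\}$ of the form $f(x)=\mathrm{sgn}(w_0+w_1x_1+\dots+w_nx_n)$ with real $w_i$.

**Definition 1.2.** Let x be uniform on $\{-1,1\}^n$ and put $x_0=1$. The *Chow Parameters* of $g:\{-1,1\}^n\to[-1,1]$ are the numbers $\hat g(i)=\mathbf E[g(x)x_i]$ for $0\le i\le n$. Together they form the *Chow Vector* $\chi_g$. The *distance* between f and g is $\mathrm{dist}(f,g)=\frac12\mathbf E|f-g|$, which for Boolean functions is the probability of disagreement.

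Chow [5] proved in 1961 that a threshold function shares its Chow Vector with no other Boolean function. His argument gives no way of finding the weights, which leaves the following task.

**The Chow Parameters Problem.** Given an estimate α of the Chow Vector of a threshold function f, find weights for a threshold function close to f.

### 1.1. Background.

The problem has a long history in switching theory, in the design of voting systems and in learning theory; see [18] for an account. Quantitative forms of Chow's theorem, with bounds depending on n, were proved in [3, 9, 19].

O'Donnell and Servedio [18] gave the first efficient algorithm. It assumes $\|\alpha-\chi_f\|\le 2^{-\tilde O(1/\epsilon^2)}$, where $\|\cdot\|$ is the Euclidean norm, and it reaches distance ε in time $\tilde O(n^2)\cdot 2^{2^{\tilde O(1/\epsilon^2)}}$. De, Diakonikolas, Feldman and Servedio [6] made both dependences on ε quasipolynomial, and to our knowledge theirs are the best published bounds. Diakonikolas and Kane [8] treated polynomial threshold functions.

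Fully polynomial algorithms have recently been found for the related task of learning threshold functions with adversarial noise [4, 7]. They need labeled examples, so they do not solve the Chow Parameters problem.

### 1.2. Two measures of noise.

The algorithms of [18, 6] require the Euclidean error to be superpolynomially small in ε. This is costly, because the noise produced by sampling or rounding is spread over all n+1 coordinates. For large n, each entry of $\alpha-\chi_f$ is then tiny long before the Euclidean norm is.

We therefore keep separate track of $\|\alpha-\chi_f\|_\infty$ and $\|\alpha-\chi_f\|$. It turns out that only the first needs to be superpolynomially small, and that the bound it must satisfy does not depend on n.

### 1.3. Our results.

**Main Theorem.** *There are a deterministic algorithm $\mathcal A$ and a function $\kappa(\epsilon)=\epsilon^{O(\log\log(1/\epsilon))}$ with the following property. Let f be a threshold function on n bits, let $0<\epsilon\le1/4$ and $0\le\eta\le1$, and suppose that*

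$$\|\alpha-\chi_f\|_\infty\le\kappa(\epsilon)\qquad\text{and}\qquad\|\alpha-\chi_f\|\le\eta.\tag{1.1}$$

*On input $(\alpha,\epsilon,\eta)$, algorithm $\mathcal A$ outputs the weights of a threshold function $f^*$ with*

$$\mathrm{dist}(f,f^*)\le\sqrt{\pi/8}\;\eta+\epsilon .$$

*It performs $O(n)$ arithmetic operations on numbers of $O(\log(n/\epsilon))$ bits, and $\mathrm{poly}(1/\epsilon)$ further bit operations. In total this is $O(n\log^2n)+\mathrm{poly}(1/\epsilon)$ bit operations.*

For a target distance ε, the comparison with earlier work is as follows.

| | Euclidean error allowed | Bit operations | Type |
|---|---|---|---|
| [18] | $2^{-\tilde O(1/\epsilon^2)}$ | $\tilde O(n^2)\cdot2^{2^{\tilde O(1/\epsilon^2)}}$ | randomized |
| [6] | $\epsilon^{O(\log^2(1/\epsilon))}$ | $\tilde O(n^2)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$ | randomized |
| This paper | ε, if each entry errs by at most $\epsilon^{O(\log\log(1/\epsilon))}$ | $\tilde O(n)+\mathrm{poly}(1/\epsilon)$ | deterministic |

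The polynomial in 1/ε has very large degree, which we have not tried to reduce. The dependence on η, however, is exact.

**Proposition 1.3.** *Regardless of running time and of the choice of the positive function κ, the constant $\sqrt{\pi/8}$ cannot be lowered. If the first condition in (1.1) is dropped, no constant suffices.*

We also obtain a robust form of Chow's theorem under the same kind of hypothesis.

**Theorem 1.4.** *Let f be a threshold function, and let $g:\{-1,1\}^n\to[-1,1]$ satisfy $\|\chi_f-\chi_g\|_\infty\le\kappa(\epsilon)$. Then $\mathrm{dist}(f,g)\le\frac32\|\chi_f-\chi_g\|^{1/2}+\epsilon$.*

By the lower bound in [6, §7.2], the exponent $O(\log\log(1/\epsilon))$ in Theorem 1.4 has the best possible order.

### 1.4. Our approach.

As in [18], we split the variables into a head, consisting of those with large Chow Parameters, and a tail. Also as in [18], the estimated Chow Parameters serve as tail weights. Our algorithm computes the head weights without looking at the tail estimates, so noise in the tail is never amplified.

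**First ingredient: a concentrated linear form takes few values.** If $w\cdot x$ takes some value with probability ρ, then it takes only poly(1/ρ) values (Theorem 3.1). We use this twice: to bound the head weights, and to compute exactly with head weights of superpolynomial size.

**Second ingredient: replacing the tail by a Gaussian.** Let v be an affine form in the head variables and Z an independent standard Gaussian. The convex function

$$\Lambda_f(v)=\mathbf E|v(x)+Z|-\mathbf E[f(x)v(x)]\tag{1.2}$$

depends on f only through the Chow Parameters of the head. We show that any near-minimizer gives correct head weights. Moreover, the minimum value measures the strength of the signal carried by the tail Chow Parameters.

The function (1.2) is a matching loss in the sense of [1]. The idea of fitting head weights by treating the tail as Gaussian noise and minimizing such a loss with the ellipsoid method is due to Chandrasekaran, Klivans, Stavropoulos and Vasilyan [4], who evaluate the loss on labeled examples. Here it must be minimized from the Chow Parameters alone.

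**The algorithm.** We minimize (1.2) and compare the minimum with η. If the noise may be as strong as the signal, we discard the tail. Otherwise the tail of α makes an acute angle with the true tail weights, and we use it. In both cases a Gaussian calculation gives the constant $\sqrt{\pi/8}$.

### 1.5. Consequences in learning theory.

In the 1-RFA model [2, 3], the learner sees the label and one chosen bit of each example. The learner of [6] needs time $\tilde O(n^2)\cdot(1/\epsilon)^{O(\log^2(1/\epsilon))}$. The Main Theorem yields the optimal leading term.

**Theorem 1.5.** *In the uniform-distribution 1-RFA model, threshold functions can be properly learned to accuracy ε, with probability 0.99, from*

$$O(n^2/\epsilon^2)+(1/\epsilon)^{O(\log\log(1/\epsilon))}$$

*examples, in time nearly linear in this bound. Conversely, if $\epsilon\le1/100$ and $n\ge n_0(\epsilon)$, every learner needs $\Omega(n^2/\epsilon^2)$ examples.*

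## 2. Preliminaries.

### 2.1. Notation.

Logarithms are to base 2, sgn(0)=1, and all implied constants are absolute. The coordinatewise product of two vectors is written $x\circ y$. We write $\mathbf H$ for Shannon entropy and $\mathbf I$ for mutual information. Input numbers are given in binary, and an algorithm may read only their leading digits.

Given a partition $[n]=H\cup T$, a *head form* is a function $v(x)=v_0+\sum_{i\in H}v_ix_i$. We identify it with its vector of coefficients. For $\chi\in\mathbb R^{n+1}$, we write $\chi_H$ for the restriction to $H\cup\{0\}$ and $\chi_T$ for the restriction to T.

### 2.2. Mathematical tools.

For a unit vector u, the Hoeffding and Paley–Zygmund inequalities give

$$\Pr[|u\cdot x|\ge t]\le2e^{-t^2/2}\qquad\text{and}\qquad\Pr[u\cdot x>1/2]\ge3/32.\tag{2.1}$$

**Fact 2.1.** *Let Z, Z′ be jointly Gaussian standard variables with correlation $\cos\theta$, where $0\le\theta\le\pi$. For $t\in\mathbb R$ and $r>0$:*

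(a) $\Pr[|t+Z|\le r]\le r$, *and* $0\le\mathbf E|t+Z|-|t|\le\min(1,1/|t|)$;

(b) $\mathbf E[Z\,\mathrm{sgn}(t+Z)]=\sqrt{2/\pi}\,e^{-t^2/2}$;

(c) $\Pr[\mathrm{sgn}(t+Z)\ne\mathrm{sgn}(t)]\le\frac12e^{-t^2/2}$;

(d) $\Pr[\mathrm{sgn}(t+Z)\ne\mathrm{sgn}(t+Z')]\le\frac\theta\pi e^{-t^2/2}$, *with equality if t=0.*

*Proof.* Part (a) follows from the bound 1/2 on the density and from $|t|\le\mathbf E|t+Z|\le\sqrt{t^2+1}$. Part (b) is a direct integration.

For the rest, write $Z=R\cos\Theta$ and $Z'=R\cos(\Theta+\theta)$, where Θ is a uniform angle independent of R and $\Pr[R\ge|t|]=e^{-t^2/2}$. Both events require $R\ge|t|$. The event in (c) also prescribes the sign of $\cos\Theta$. The event in (d) also requires the arc $[\Theta,\Theta+\theta]$ to contain one of the two zeros of $t+R\cos(\cdot)$, which has probability at most θ/π. For t=0 the zeros are antipodal, and equality holds. □

We use the central limit theorem in the following standard form.

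**Lemma 2.2.** *Let u and a be unit vectors with entries at most γ in magnitude. Then x can be coupled with jointly Gaussian standard variables Z, Z′ of correlation $u\cdot a$ so that $\mathbf E|u\cdot x-Z|+\mathbf E|a\cdot x-Z'|=O(\gamma^{1/3})$.*

*Proof.* Let $\psi:\mathbb R^2\to\mathbb R$ be 1-Lipschitz. Convolution with a Gaussian of width r changes ψ by O(r) and makes its third derivatives $O(r^{-2})$. Evaluate the smoothed function at $(u\cdot x,a\cdot x)$, and replace the bits $x_i$ by Gaussians one at a time. By Taylor's theorem, the expectation changes by

$$O(r^{-2})\sum_i(u_i^2+a_i^2)^{3/2}=O(\gamma/r^2).$$

Take $r=\gamma^{1/3}$. Kantorovich–Rubinstein duality then gives the required coupling of $(u\cdot x,a\cdot x)$ with $(Z,Z')$. Finally, draw x from its conditional law given $(u\cdot x,a\cdot x)$. □

The next fact follows by applying Cramer's rule to a minimal face of the solution set.

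**Fact 2.3.** *Consider a feasible finite system of linear equations and non-strict inequalities in r unknowns. Suppose its coefficients are integers of magnitude at most $A\ge1$ and its right-hand sides have magnitude at most L. Then it has a solution z with $\|z\|_\infty\le r!\,A^rL$.*

Lastly, a large weight forces a large Chow Parameter. Bounds of this kind appear in [15], and a sharp one in [13]. We include a short proof of what we need.

**Lemma 2.4.** *Let $g(x)=\mathrm{sgn}(t+u\cdot x)$, where $\|u\|=1$ and $t+u\cdot x$ never vanishes. Let $|u_j|=\|u\|_\infty$ and $p=\Pr[g\ne\mathrm{sgn}(t)]$. Then $\mathrm{sgn}(u_j)\hat g(j)\ge pu_j^2/4$.*

*Proof.* Put $\gamma=|u_j|$ and $V=t+\sum_{i\ne j}u_ix_i$, so that $|V|$ never equals γ. Then $I:=\mathrm{sgn}(u_j)\hat g(j)=\Pr[|V|<\gamma]$. We have $p\le1/2$ by symmetry, and we may assume $I<p$.

The probabilities of $V>\gamma$ and $V<-\gamma$ are, in some order, $p-I/2\ge p/2$ and $1-p-I/2\ge1/4$. Let φ be V clipped to $[-\gamma,\gamma]$. Then

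$$\mathrm{Var}\,\phi\ge(2\gamma)^2(p/2)(1/4)=p\gamma^2/2.$$

Flipping $x_i$ changes V by $2|u_i|\le2\gamma$. So it changes φ by at most $2|u_i|$, and only if $|V|<\gamma$ before or after the flip. The Poincaré inequality on the cube now gives $\mathrm{Var}\,\phi\le\sum_iu_i^2\cdot2I\le2I$. □

## 3. First ingredient: a concentrated linear form takes few values.

For $w\in\mathbb R^m$ and an integer $t\ge1$, define

$$\rho(w)=\max_s\Pr[w\cdot x=s],\qquad R_t(w)=\{w\cdot b:\ b\in\mathbb Z^m,\ \|b\|_\infty\le t\}.$$

**Theorem 3.1.** *Let $K=\log(1/\rho(w))$. Then $|R_t(w)|\le(2t)^{132K}$. In particular, $|R_1(w)|\le\rho(w)^{-132}$.*

Nederlof et al. [17] initiated the study of how ρ(w) limits the number of subset sums of w. Jain, Sah and Sawhney [11] bounded the logarithm of this number by $O(\sqrt{mK})$ and conjectured the bound 2K. Li [14] recently obtained $O(K\log(2m/K))$. In our application m is exponential in K, so we need a bound free of m.

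For $U\subseteq[m]$, let $S_U=\sum_{i\in U}w_ix_i$ and $N_t(U)=\log|R_t(w_U)|$, where $w_U$ is the restriction of w to U. We omit U when it is [m]. Let S′ and S″ be independent copies of S. With J a uniformly random subset of [m], set

$$\Delta=\mathbf H(S)-\mathbf E_J[\mathbf H(S_J)].$$

We will show that halving t, or discarding half of the coordinates, lowers $N_t$ by only O(Δ).

### 3.1. Entropy estimates.

Comparisons like the next one are the subject of Li's paper [14]. We take from it the idea of conditioning so that S splits into two partial sums.

**Lemma 3.2.** $\mathbf H(S)\le2K$.

*Proof.* Let s be a most likely value of S. Let a be uniform on $\{a\in\{-1,1\}^m:w\cdot a=s\}$ and independent of x. Then $z=x\circ a$ is uniform, so $\mathbf H(x\mid z)=\mathbf H(x,a)-m=m-K$. Hence $\mathbf I(S;z)\le\mathbf I(x;z)=K$.

Put $J=\{i:z_i=1\}$. Then $S_J-S_{J^c}=s$. So, given z, the sum S is a function of $x_J$ alone and also a function of $x_{J^c}$ alone. Therefore

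$$\mathbf H(S\mid z)\le\mathbf I(x_J;x_{J^c}\mid z)\le m-\mathbf H(x\mid z)=K.$$

Adding the two bounds proves the lemma. □

The following lemma uses standard entropy sumset calculus [12, 20].

**Lemma 3.3.** $\mathbf H(S+S')\le\mathbf H(S)+2\Delta$ *and* $\mathbf H(S+2S')\le\mathbf H(S)+6\Delta$.

*Proof.* For independent X and Y, we have $\mathbf H(X+Y)-\mathbf H(X)=\mathbf I(Y;X+Y)$. This quantity cannot increase when another independent summand is added to X.

Put $\ell_i=\mathbf H(S)-\mathbf H(S_{[m]\setminus\{i\}})$. Adding the terms of S′ to S one at a time gives $\mathbf H(S+S')-\mathbf H(S)\le\sum_i\ell_i$. Adding the missing terms to $S_J$ gives $\mathbf H(S)-\mathbf H(S_J)\ge\sum_{i\notin J}\ell_i$, and so $\sum_i\ell_i\le2\Delta$. This proves the first claim.

For the second claim,

$$\mathbf H(S+2S')\le\mathbf H(S+S''+2S')\le\mathbf H(S+S'')+\mathbf I(S';\,S+S',\,S''+S').$$

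The last term is at most $2\mathbf H(S+S')-2\mathbf H(S)\le4\Delta$. □

### 3.2. Proof of Theorem 3.1.

**Lemma 3.4.** $N_t\le N_{\lceil t/2\rceil+1}+12\Delta$.

*Proof.* Choose a random $b\in\{-t,\dots,t\}^m$ such that $w\cdot b$ is uniform on $R_t(w)$. Independently, draw uniform sign vectors $x,x^1,x^2$. Let $y_i=x_i$ if $b_i$ is odd, and $y_i=-x_i$ otherwise. Then y is uniform, and $b+(x+y)/2=2b'$ for an integer vector b′ with $\|b'\|_\infty\le\lceil t/2\rceil$.

Put $V_1=w\cdot(x+2x^1)$ and $V_2=w\cdot(y+2x^2)$. We have

$$2w\cdot b+V_1+V_2=4w\cdot\Big(b'+\frac{x^1+x^2}2\Big),$$

so $\mathbf H(w\cdot b\mid V_1,V_2)\le N_{\lceil t/2\rceil+1}$. Each $V_j$ is distributed as $S+2S'$. Hence, by Lemma 3.3,

$$\mathbf I(b;V_1,V_2)\le\mathbf H(V_1)+\mathbf H(V_2)-\mathbf H(V_1,V_2\mid b,x)=2\mathbf H(S+2S')-2\mathbf H(S)\le12\Delta.$$

The sum of these two bounds is at least $\mathbf H(w\cdot b)=N_t$. □

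**Lemma 3.5.** $N_3\le\mathbf E_J[N_9(J)]+18\Delta$.

*Proof.* Choose b as above with t=3. Write $2b=\xi^1+\dots+\xi^6$, where the $\xi^j$ are sign vectors determined by b. Independently, draw uniform sign vectors $z,x^1,\dots,x^6$. Put $J=\{i:z_i=1\}$, and define $V=(V_1,\dots,V_6)$ by

$$V_j=w\cdot(z\circ\xi^j)+\sum_{i\in J}w_ix^j_i .$$

Then

$$2w\cdot b+\sum_jV_j=\sum_{i\in J}w_i\Big(4b_i+\sum_jx_i^j\Big).$$

Each coefficient on the right is an even integer of magnitude at most 18. Thus $\mathbf H(w\cdot b\mid V,z)\le\mathbf E_J[N_9(J)]$.

Given z, adding the independent variable $\sum_{i\notin J}w_ix_i^j$ to $V_j$ cannot lower its entropy. Once the conditioning on z is dropped, the resulting sum is distributed as $S+S'$. So $\mathbf H(V_j\mid z)\le\mathbf H(S)+2\Delta$. Also,

$$\mathbf H(V\mid b,z)=6\,\mathbf E_J[\mathbf H(S_J)]=6(\mathbf H(S)-\Delta).$$

Hence $\mathbf I(b;V\mid z)\le18\Delta$. The lemma follows because $N_3=\mathbf H(w\cdot b\mid z)$. □

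*Proof.* (Theorem 3.1.) Applying Lemma 3.4 with t=10, 6, 4, and then Lemma 3.5, gives

$$N_{10}\le\mathbf E_J[N_{10}(J)]+54\Delta.$$

The same inequality holds for every subvector $w_U$. In terms of $G(U)=N_{10}(U)-54\mathbf H(S_U)$, it says that G(U) is at most the average of G over the subsets of U. Since $G(\emptyset)=0$, induction on |U| gives $G\le0$. Thus $N_3\le N_{10}\le54\mathbf H(S)$.

Iterating Lemma 3.4 gives $N_{2^j+2}\le N_3+12j\Delta$. Take $j=\lceil\log t\rceil$ and use $\Delta\le\mathbf H(S)$ to obtain $N_t\le66\log(2t)\,\mathbf H(S)$. Lemma 3.2 completes the proof. □

### 3.3. Bounding the weights of a concentrated form.

The next lemma refines the linear programming argument of [16] and [18, Lemma 5.1]. To reduce the number of unknowns, we use dissociated sequences in the manner of Tao and Vu [21].

**Lemma 3.6.** *For each integer $B\ge4$ there is an integer $W(B)=B^{O(\log\log B)}$ with the following property. Let h be an affine form in $m<B$ bits with $\Pr[|h(x)|\le B]\ge1/B$. Then there is an affine form v with $\max_x|v(x)|\le W(B)$ such that every x satisfies one of the following:*

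(i) $|v(x)-h(x)|\le1/B$;

(ii) *v(x) and h(x) have the same sign, and both have magnitude at least B.*

*Proof.* For $0\le i\le m$, let $w_i$ be an integer nearest to $B^2h_i$. The affine form w satisfies $|w(x)/B^2-h(x)|\le1/B$ for all x. Put $L=2B^3$. With probability at least 1/B, the value w(x) is one of the at most $5B^3$ integers in $[-L,L]$. So the vector $w\in\mathbb Z^{m+1}$ has $\rho(w)\ge1/(10B^4)$. By Theorem 3.1,

$$|R_t(w)|\le(2t)^k\quad\text{for all }t,\qquad\text{where }k=\lceil132\log(10B^4)\rceil.$$

Call a sequence $g_1,\dots,g_r\in R_1(w)$ *free* if it satisfies no nontrivial integer linear relation with coefficients of magnitude at most k. For a free sequence, the sums $\sum_jc_jg_j$ with $c_j\in\{0,\dots,k\}$ are distinct elements of $R_{kr}(w)$. A free sequence of length 5k would therefore give $k^{5k}\le(10k^2)^k$, which is false.

Fix a maximal free sequence g, of length $r<5k$. By maximality, each $s\in R_1(w)$ satisfies an integer relation $a_ss=c_s\cdot g$ with $1\le a_s\le k$ and $\|c_s\|_\infty\le k$. Define $\lambda_s(z)=c_s\cdot z/a_s$ for $z\in\mathbb R^r$, and consider the following constraints:

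- $\lambda_s(z)+\lambda_{s'}(z)=\lambda_{s+s'}(z)$ whenever $s,s',s+s'\in R_1(w)$;
- $\lambda_s(z)=s$ if $|s|\le L$;
- $\mathrm{sgn}(s)\,\lambda_s(z)\ge L$ if $|s|>L$.

They are satisfied by z=g. After clearing denominators, the coefficients are integers of magnitude at most $3k^3$, and the right-hand sides have magnitude at most kL. Fact 2.3 gives a solution with $\|z\|_\infty\le k^{O(k)}L$.

Set $v_i=\lambda_{w_i}(z)/B^2$. The numbers $\pm w_i$ and all partial sums of w(x) lie in $R_1(w)$. The additive constraints therefore give $v(x)=\lambda_{w(x)}(z)/B^2$. It follows that $|v(x)|\le k^{O(k)}L=B^{O(\log\log B)}$. Finally, (i) holds when $|w(x)|\le L$, and (ii) holds otherwise. □

## 4. Second ingredient: replacing the tail by a Gaussian.

We fix the following parameters for the rest of the paper. Let δ be the largest power of 1/2 that is at most $c\epsilon^8$, where c is a sufficiently small absolute constant. Put

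$$\tau=\delta^{10},\qquad B=\delta^{-21},\qquad W=W(B),\qquad\kappa=\kappa(\epsilon)=\frac{\delta}{2BW}.$$

Then $\kappa=\epsilon^{O(\log\log(1/\epsilon))}$ and $\kappa\le\tau/4$.

Let f be a threshold function with Chow Vector χ. We call $H\subseteq[n]$ a *head* for f if $|H|<B$ and $|\hat f(i)|\le2\tau$ for every $i\in T=[n]\setminus H$. For any bounded g, define $\Lambda_g$ on head forms as in (1.2).

**Theorem 4.1.** *Let H be a head for f. There are a head form $v^*$ with $\|v^*\|_\infty\le W$ and a vector $u\in\mathbb R^T$ such that*

$$\Lambda_f(v^*)\le\sigma+O(\delta),\qquad\text{where }\sigma=u\cdot\chi_T.$$

*The vector u is either zero or a unit vector with $\|u\|_\infty\le3\delta^3$.*

### 4.1. Small loss implies small distance.

We first explain how Theorem 4.1 is used. A *surrogate* is a standard Gaussian Z, defined jointly with x, with the following properties:

- the pair $(Z,x_T)$ is independent of $x_H$;
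- if $u\ne0$, then $\mathbf E|Z-u\cdot x_T|=O(\delta)$;
- if u=0, then Z is independent of x.

Surrogates exist by Lemma 2.2. For every $g:\{-1,1\}^n\to[-1,1]$, they satisfy

$$\mathbf E[gZ]=u\cdot(\chi_g)_T\pm O(\delta).\tag{4.1}$$

The next lemma is Chow's argument, made quantitative by the anticoncentration of Z.

**Lemma 4.2.** *Let g take values in [−1,1], let v be a head form, and let Z be a surrogate. Then $D=\Lambda_g(v)-\mathbf E[gZ]$ is nonnegative, and $\mathbf E|g-\mathrm{sgn}(v+Z)|\le3\sqrt D$.*

*Proof.* Since Z is independent of $x_H$,

$$D=\mathbf E\big[|v+Z|-g\cdot(v+Z)\big]=\mathbf E\big[|v+Z|\cdot|g-\mathrm{sgn}(v+Z)|\big].$$

By Fact 2.1(a), $\mathbf E|g-\mathrm{sgn}(v+Z)|\le2r+D/r$ for every r>0. Let r tend to $\sqrt D$. □

*Proof.* (Theorem 1.4.) By Parseval's identity, $H=\{i\in[n]:|\hat f(i)|\ge\tau\}$ is a head for f. Take $v^*$ and u from Theorem 4.1, and let Z be a surrogate. We have $|\Lambda_g(v^*)-\Lambda_f(v^*)|\le BW\kappa\le\delta$. By (4.1), the quantity D at $v^*$ is therefore O(δ) for f, and at most $\|\chi_f-\chi_g\|+O(\delta)$ for g. Lemma 4.2 and the triangle inequality give

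$$\mathrm{dist}(f,g)\le\tfrac32\|\chi_f-\chi_g\|^{1/2}+O(\sqrt\delta).\qquad\square$$

### 4.2. Proof of Theorem 4.1.

We may assume $T\ne\emptyset$. Otherwise, append an irrelevant variable, which puts us in Case 1 below. After perturbing and scaling the weights, write

$$f(x)=\mathrm{sgn}(h(x)+w\cdot x_T),$$

where h is a head form, $\|w\|=1$, and the argument of sgn never vanishes. Let $\mathcal E$ be the event $f\ne\mathrm{sgn}(h)$, and let $\beta=\Pr[\mathcal E]$. On $\mathcal E$ we have $|h|\le|w\cdot x_T|$.

We first find u and a scale $0<\lambda\le2/\delta$ such that

$$\Lambda_f(\lambda h)\le\sigma+O(\delta)\qquad\text{and}\qquad\Pr[|\lambda h|\le B]\ge1/B.\tag{4.2}$$

**Case 1: $\beta<\delta^4$.** Take u=0, so that σ=0. Let q be the least number with $\Pr[|h|\le q]\ge\delta$. By (2.1), $\Pr[|h|\le1/2]\le\frac{32}3\beta<\delta$, and so q>1/2. Put $\lambda=1/(\delta q)$. Then

$$\Pr[|\lambda h|<1/\delta]<\delta\le\Pr[|\lambda h|\le1/\delta],$$

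which gives the second part of (4.2). For the first part, Fact 2.1(a) and Cauchy–Schwarz give

$$\Lambda_f(\lambda h)=\mathbf E\big[|\lambda h+Z|-|\lambda h|\big]+2\lambda\,\mathbf E[|h|\mathbf 1_{\mathcal E}]\le2\delta+2\lambda\sqrt\beta\le6\delta.$$

**Case 2: $\beta\ge\delta^4$.** Take u=w and λ=1. Let $j\in T$ maximize $|w_j|$. Apply Lemma 2.4 for each setting of $x_H$ and average. This gives $2\tau\ge|\hat f(j)|\ge\beta w_j^2/4$, and so $\|u\|_\infty\le3\delta^3$. By Lemma 2.2,

$$\Lambda_f(h)\le\mathbf E|h+u\cdot x_T|-\mathbf E[fh]+O(\delta)=\mathbf E[f\cdot(u\cdot x_T)]+O(\delta)=\sigma+O(\delta).$$

Also, by (2.1), $\Pr[|h|\le B]\ge\beta-2e^{-B^2/2}\ge1/B$. This establishes (4.2).

Now apply Lemma 3.6 to λh, and let $v^*$ be the resulting form. Its coefficients $\mathbf E[v^*(x)x_i]$ have magnitude at most W. Write $\Lambda_f(v)=\mathbf E[\ell(x_H,v(x))]$, where

$$\ell(x_H,t)=\mathbf E|t+Z|-t\,\mathbf E[f\mid x_H].$$

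The function ℓ is nonnegative and 2-Lipschitz in t. So at a point $x_H$ of type (i), passing from λh to $v^*$ increases ℓ by at most 2/B.

At a point of type (ii), we have $|h|\ge\delta B/2$. By (2.1), the conditional probability that $f\ne\mathrm{sgn}(v^*)$ is then at most $2e^{-\delta^2B^2/8}$. Thus, by Fact 2.1(a),

$$\ell(x_H,v^*(x))\le1/B+4We^{-\delta^2B^2/8}=O(\delta).$$

Hence $\Lambda_f(v^*)\le\Lambda_f(\lambda h)+O(\delta)\le\sigma+O(\delta)$. □

## 5. Computing the head weights.

Let H be a head for f. Put $d=|H|+1\le B$ and $Q=[-W,W]^d$.

**Theorem 5.1.** *There is a deterministic $\mathrm{poly}(1/\delta)$-time algorithm with the following behavior. It is given δ and a vector b with $O(\log(1/\kappa))$-bit entries such that $\|b-\chi_H\|_\infty\le2\kappa$. It returns one of the following, and indicates which:*

(i) *a head form v with* $\mathrm{dist}(f,\mathrm{sgn}(v))\le3\delta$;

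(ii) *a head form v and a number $\tilde\sigma$ such that both $\Lambda_f(v)$ and $\tilde\sigma$ are within O(δ) of* $\min_Q\Lambda_f$.

To keep the arithmetic rational, we replace Z by $Y=\delta^3(y_1+\dots+y_{\delta^{-6}})$, where the $y_i$ are new independent random signs. Define

$$L(v)=\mathbf E|v(x)+Y|-v\cdot b,\qquad L^*=\min_QL\le L(0)\le1.$$

For $v\in Q$ we have $|v\cdot(b-\chi_H)|\le2BW\kappa=\delta$. Together with Lemma 2.2, this gives $|L-\Lambda_f|=O(\delta)$ on Q.

Because W is superpolynomial, the usual dynamic program for evaluating L may be too slow. Theorem 3.1 shows that it can be slow only when v is anticoncentrated. In that case a coarse evaluation is enough.

**Lemma 5.2.** *Given a rational $v\in Q$, one can do one of the following in time polynomial in 1/δ and the bit length of v:*

- *correctly report that* $\mathrm{dist}(f,\mathrm{sgn}(v))\le3\delta$; *or*
- *find a rational affine function A with $A\le L$ on $\mathbb R^d$ and* $A(v)\ge\min(L(v)-\delta,\,2)$.

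*Proof.* For $j=0,1,2,\dots$, put $r_j=2^j\delta/d$. Let $w^{(j)}$ be the integer head form obtained by rounding each coefficient of $v/r_j$ to a nearest integer.

Try to tabulate the distribution of $w^{(j)}(x)$ by adding one variable at a time. For each value s of the partial sum, store its probability. For each variable $x_i$ added so far, also store the expectation of $x_i$ times the indicator that the partial sum is s. Abandon the attempt if the table acquires more than $(6d/\delta^3)^{132}$ values.

The partial sums lie in a translate of the set $R_1$ of the nonconstant coefficients of $w^{(j)}$. So by Theorem 3.1, if attempt j is abandoned, then

$$\Pr[w^{(j)}(x)=s]<\delta^3/(6d)\quad\text{for every }s.\tag{5.1}$$

Once $r_j>2W$, we have $w^{(j)}=0$ and the attempt succeeds. Let j be the first successful attempt, and put $r=r_j$. Define

$$G=\mathrm{sgn}(rw^{(j)}(x)+Y),\qquad A(v')=\mathbf E[G\cdot(v'(x)+Y)]-v'\cdot b.$$

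The coefficients of A can be computed exactly from the table. We have $A\le L$ because $|G|=1$. Since $|v(x)-rw^{(j)}(x)|\le rd/2$, the sign G differs from $\mathrm{sgn}(v+Y)$ only where $|v+Y|\le rd/2$. Hence $L(v)\le A(v)+rd$. If j=0 or $A(v)\ge2$, then A has the required property and we return it.

Otherwise $j\ge1$ and A(v)<2, and we make the report. To justify it, put $t=rd/\delta^2$, so that $t\ge1/\delta$. If $|v(x)|\le t$, then $|w^{(j-1)}(x)|\le2d/\delta^2+d/2$. This leaves at most $6d/\delta^2$ integer values, so (5.1) for attempt j−1 gives $\Pr[|v|\le t]\le\delta$. On the other hand, $\mathbf E|v|\le\mathbf E|v+Y|$ by convexity, and therefore

$$2\,\mathbf E\big[|v|\mathbf 1_{f\ne\mathrm{sgn}(v)}\big]=\mathbf E|v|-v\cdot\chi_H\le L(v)+\delta\le3+rd.$$

It follows that $\mathrm{dist}(f,\mathrm{sgn}(v))\le\delta+(3+rd)/(2t)\le3\delta$. □

*Proof.* (Theorem 5.1.) We use the central-cut ellipsoid method [10, Theorem 3.2.1], in the following form. Let P be a closed convex subset of the ball of radius R about the origin in $\mathbb R^d$, and let ν>0. The method queries points of polynomial bit length and runs in oracle-polynomial time in d, log R and log(1/ν). If every query is answered by a hyperplane separating it from P, the method finds an ellipsoid of volume at most ν containing P.

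Take $P=\{v\in Q:L(v)\le L^*+\delta\}$. The function L is 3-Lipschitz for the $\ell_1$ norm, so P contains a cube of side δ/(3d). Let ν be half the volume of that cube. Run the method for at most its polynomial time bound, handling queries as follows.

- A query outside Q is answered by a violated facet of Q.
- A query $v\in Q$ is passed to Lemma 5.2. If the lemma makes its report, we stop with outcome (i).
- Otherwise the lemma returns an affine function $A_v$. We record $A_v(v)$ and answer with the gradient of $A_v$. If this gradient is zero, we end the run.

Suppose outcome (i) does not occur. Call a query $v\in Q$ *good* if $L(v)\le L^*+2\delta$. If $v\in Q$ is not good, then

$$A_v(v)>L^*+\delta\ge A_v(v')\quad\text{for all }v'\in P.$$

In that case the gradient is nonzero and separates v from P. Since P has volume greater than ν, some query must be good.

Return the query v with the smallest recorded value, and let $\tilde\sigma=A_v(v)$. Comparison with a good query gives $\tilde\sigma\le L^*+2\delta<2$. Lemma 5.2 then gives

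$$L^*\le L(v)\le\tilde\sigma+\delta\le L^*+3\delta.$$

Since $|L-\Lambda_f|=O(\delta)$ on Q, this is outcome (ii). □

## 6. Proof of the main theorem.

**Description of $\mathcal A$.**

- **Step 0.** Round η up to a multiple of δ. Truncate each $\alpha_i$ to a number $\tilde\alpha_i$ within $\tau/(4\sqrt n)$ of it. Let $H=\{i\in[n]:|\tilde\alpha_i|\ge\tau\}$ and $T=[n]\setminus H$. Let b be $\alpha_H$ with each entry truncated to accuracy κ.
- **Step 1.** Run the algorithm of Theorem 5.1 on b. In outcome (i), output sgn(v) and stop.
- **Step 2.** If $\tilde\sigma\le\eta+\sqrt\delta$, output sgn(v). Otherwise, compute a number s within $\delta^2$ of $\|\tilde\alpha_T\|$, and output

$$f^*(x)=\mathrm{sgn}\big(s\,v(x)+\tilde\alpha_T\cdot x_T\big).$$

**Correctness.** Rounding η preserves (1.1) and costs at most δ in the final bound. Since $\kappa\le\tau/4$, we have $|\hat f(i)|\ge\tau/2$ on H and $|\hat f(i)|\le2\tau$ on T. By Parseval's identity, $|H|\le4/\tau^2<B$. So H is a head for f, and Theorem 5.1 applies. We also have

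$$\|\tilde\alpha_T-\chi_T\|\le\eta+\delta.\tag{6.1}$$

In outcome (i) we are done, so assume outcome (ii). Take u and σ from Theorem 4.1. By Lemma 4.2 and (4.1), $\Lambda_f\ge\sigma-O(\delta)$ everywhere. With Theorem 4.1, this gives $\min_Q\Lambda_f=\sigma\pm O(\delta)$. Thus both $\Lambda_f(v)$ and $\tilde\sigma$ equal $\sigma\pm O(\delta)$.

Let Z be any surrogate, and put $F=\mathrm{sgn}(v+Z)$. By Lemma 4.2,

$$\Pr[f\ne F]=O(\sqrt\delta).\tag{6.2}$$

Let $\mu=\mathbf E[e^{-v(x)^2/2}]$. By Fact 2.1(b), Cauchy–Schwarz and (4.1),

$$\sqrt{2/\pi}\,\mu=\mathbf E[FZ]=\mathbf E[fZ]\pm O(\delta^{1/4})=\sigma\pm O(\delta^{1/4}).\tag{6.3}$$

**Case 1: $\tilde\sigma\le\eta+\sqrt\delta$.** By (6.2), Fact 2.1(c) and (6.3),

$$\mathrm{dist}(f,\mathrm{sgn}(v))\le\frac\mu2+O(\sqrt\delta)\le\sqrt{\pi/8}\,\sigma+O(\delta^{1/4})\le\sqrt{\pi/8}\,\eta+O(\delta^{1/4}).$$

**Case 2: $\tilde\sigma>\eta+\sqrt\delta$.** Here σ>0, so u is a unit vector. By (6.1),

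$$u\cdot\tilde\alpha_T\ge\sigma-\eta-\delta\ge\sqrt\delta/2.$$

In particular $\|\tilde\alpha_T\|\ge\sqrt\delta/2$. The unit vector $a=\tilde\alpha_T/\|\tilde\alpha_T\|$ therefore has $\|a\|_\infty\le2\tau/\sqrt\delta\le\delta^3$, and its angle θ with u is less than π/2.

Apply Lemma 2.2 to u and a, independently of $x_H$. This gives Gaussians Z and Z′ of correlation cos θ that are within O(δ), in mean, of $u\cdot x_T$ and $a\cdot x_T$ respectively. This Z is a surrogate, so (6.2) and (6.3) hold for it.

We now bound θ. The vector $u'=u-(\cos\theta)a$ has length sin θ and is orthogonal to $\tilde\alpha_T$. Using (6.1), then (6.2), and then $\mathbf E[Z'\mid x_H,Z]=Z\cos\theta$, we get

$$\begin{aligned}(\eta+\delta)\sin\theta\ \ge\ u'\cdot\chi_T&=\mathbf E[f\cdot(Z-Z'\cos\theta)]\pm O(\delta)\\&=\mathbf E[F\cdot(Z-Z'\cos\theta)]\pm O(\delta^{1/4})\\&=\sqrt{2/\pi}\,\mu\sin^2\theta\pm O(\delta^{1/4}).\end{aligned}$$

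If $\sin\theta\ge\delta^{1/8}$, divide by sin θ. If not, use μ≤1. Either way,

$$\mu\sin\theta\le\sqrt{\pi/2}\,\eta+O(\delta^{1/8}).$$

Put $F'=\mathrm{sgn}(v+Z')$. Since $\theta\le\frac\pi2\sin\theta$ on $[0,\pi/2]$, Fact 2.1(d) gives

$$\Pr[F\ne F']\le\frac{\theta\mu}\pi\le\frac{\mu\sin\theta}2\le\sqrt{\pi/8}\,\eta+O(\delta^{1/8}).\tag{6.4}$$

Finally, $f^*=\mathrm{sgn}(v+X)$, where $X=\tilde\alpha_T\cdot x_T/s$. As $\|\tilde\alpha_T\|/s=1\pm O(\delta)$, we have $\mathbf E|X-Z'|=O(\delta)$. Hence

$$\Pr[f^*\ne F']\le\Pr[|v+Z'|\le\sqrt\delta]+\Pr[|X-Z'|\ge\sqrt\delta]=O(\sqrt\delta).\tag{6.5}$$

Adding (6.2), (6.4) and (6.5) gives $\mathrm{dist}(f,f^*)\le\sqrt{\pi/8}\,\eta+O(\delta^{1/8})$.

In both cases the error term is at most ε, provided the constant c in the definition of δ is small enough.

**Running time analysis.** Each $\tilde\alpha_i$ has $O(\log(n/\epsilon))$ bits. Finding H, summing the squares of the tail entries, and writing out the tail weights take O(n) arithmetic operations on such numbers. Everything else takes poly(1/ε) bit operations, because $|H|<B$ and $\log(1/\kappa)$ is polylogarithmic in 1/ε.

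The total is $O(n\log^2(n/\epsilon))+\mathrm{poly}(1/\epsilon)$ bit operations. Considering $n\ge1/\epsilon$ and $n<1/\epsilon$ separately shows that this is $O(n\log^2n)+\mathrm{poly}(1/\epsilon)$. This completes the proof of the Main Theorem. □

### 6.1. Proof of Proposition 1.3.

Suppose one vector α is a legal input for two threshold functions $f_+$ and $f_-$. Then every output is at distance at least $\frac12\mathrm{dist}(f_+,f_-)$ from one of them. In both examples below, α is the midpoint of the two Chow Vectors.

For the first claim, fix an integer $j\ge0$. For odd N, let

$$f_\pm(x,y)=\mathrm{sgn}\big(N(x_1+\dots+x_j-j)\pm(y_1+\dots+y_N)\big).$$

These functions equal $\pm\mathrm{Maj}(y)$ when $x_1=\dots=x_j=1$, and they equal −1 otherwise. So their distance is $2^{-j}$, and their Chow Vectors differ only in the coordinates of y.

Each degree-1 coefficient of majority is $(1+o(1))\sqrt{2/(\pi N)}$. Thus, as $N\to\infty$,

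$$\|\alpha-\chi_{f_\pm}\|_\infty\to0\qquad\text{and}\qquad\eta:=\|\alpha-\chi_{f_\pm}\|\to2^{-j}\sqrt{2/\pi}.$$

The unavoidable error is $2^{-j-1}=(\sqrt{\pi/8}-o(1))\,\eta$. Taking ε small and then N large rules out any smaller constant. Since j is arbitrary, this happens for arbitrarily small η.

For the second claim, let n be even. Let $f_+(x)=1$ when at least two bits of x equal 1, or when some bit in the first half equals 1. This is a threshold function: give weight 2 to the first half and weight 1 to the second half. Define $f_-$ by exchanging the halves.

The two functions differ exactly on the n points that have a single 1, so their distance is $n2^{-n}$. Their degree-0 coefficients agree, and each degree-1 coefficient differs by $4\cdot2^{-n}$. So $\eta=2\sqrt n\,2^{-n}$, and the unavoidable error is $(\sqrt n/4)\,\eta$. □

## 7. Application to learning theory.

In the uniform-distribution 1-RFA model, the learner names an index i before each example is drawn. It then receives $(x_i,f(x))$ for a fresh uniform x. The indices may be chosen adaptively.

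*Proof.* (Theorem 1.5.)

**Upper bound.** Let $\kappa=\kappa(\epsilon/2)$. Estimate each Chow Parameter by an average over

$$M=O\big(n/\epsilon^2+\kappa^{-2}\log(2n)\big)$$

examples. The resulting vector α satisfies $\mathbf E\|\alpha-\chi_f\|^2\le(n+1)/M$. By Markov's inequality, Hoeffding's inequality and a union bound, with probability 0.99 we have both $\|\alpha-\chi_f\|\le\epsilon/2$ and $\|\alpha-\chi_f\|_\infty\le\kappa$.

Running $\mathcal A$ on $(\alpha,\epsilon/2,\epsilon/2)$ then gives error below ε. The number of examples is $(n+1)M=O(n^2/\epsilon^2+\kappa^{-6})$. The time for computing the averages and running $\mathcal A$ is nearly linear in this bound.

**Lower bound.** This is a standard application of Fano's inequality. By leaving one variable unused, we may assume n is even. Put γ=20ε. For a sign vector z with $\sum_iz_i=0$, let

$$f_z(x)=\mathrm{sgn}\Big(\sum_i(1+\gamma z_i)x_i\Big).$$

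A greedy choice yields a family $\mathcal Z$ of $2^{\Omega(n)}$ such vectors with pairwise inner products at most n/2. Below, o(1) refers to $n\to\infty$ with ε fixed.

For distinct $z,z'\in\mathcal Z$, the angle θ between the two weight vectors satisfies

$$\frac{\theta^2}2\ge1-\cos\theta\ge\frac{\gamma^2}{2(1+\gamma^2)},$$

so $\theta\ge\gamma/2$. By Lemma 2.2 and Fact 2.1, $\mathrm{dist}(f_z,f_{z'})\ge\theta/\pi-o(1)>2\epsilon$. Thus a successful learner identifies z.

The functions $f_z$ differ only by permutations of the variables. So $\hat f_z(0)=c_0$ and $\hat f_z(i)=c_1+c_2z_i$, where $c_0,c_1,c_2$ do not depend on z. All three numbers are o(1). By Lemma 2.2 and Fact 2.1(b),

$$c_2\sqrt n=\mathbf E\Big[f_z(x)\,\frac{z\cdot x}{\sqrt n}\Big]=\sqrt{2/\pi}\,\frac{\gamma}{\sqrt{1+\gamma^2}}+o(1).$$

Hence $c_2^2\le\gamma^2/n$ for large n.

A query to index i returns $(s,t)\in\{-1,1\}^2$ with probability $\frac14\big(1+tc_0+st(c_1+c_2z_i)\big)$. Consider the law obtained by replacing $c_2$ with 0, which does not depend on z. The Kullback–Leibler divergence of the true law from this one is $O(c_2^2)=O(\epsilon^2/n)$.

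By the chain rule, N adaptively chosen examples carry $O(N\epsilon^2/n)$ bits of information about a uniform $z\in\mathcal Z$. Fano's inequality requires Ω(n) bits, so $N=\Omega(n^2/\epsilon^2)$. □
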